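# Control, Cost, and Confidence Revisited: A Short Proof of the Optimal Effort Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the discounted, infinite-horizon bandit problem of Deimen and Wirtz, a student chooses between two effort levels without knowing which of three states she is in: effort may be necessary for success, unnecessary, or futile. Their main theorem says that a linear cutoff in beliefs is optimal. I give a short, self-contained proof for all beliefs and all parameters of their model. The proof writes the value function as one explicit series and checks the Bellman equation by shifting indices and summing a geometric series. It also identifies all optimal plans.

JEL: C61, D83

Keywords: correlated bandit, value function, cutoff policy, perseverance, procrastination.

## 1 Introduction

A failure can be a reason to work harder or a reason to give up. A student who fails without trying may conclude that effort is needed, while one who fails despite trying may conclude that nothing will help. Deimen and Wirtz (2020, 2022) capture both inferences in a bandit problem with two correlated arms. Their central result is that the student should work exactly when her belief that effort matters reaches a cutoff, which is linear in her confidence in her ability.

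Because the student may change her effort many times, Deimen and Wirtz set the Bellman equation aside and compare plans directly. They obtain the cutoff from two *pivotal plans*, which try the effort levels in opposite orders. They then exclude plans that change effort after a success, and they treat plans that repeat an effort level after a failure. Both steps require payoff comparisons for further families of plans.[^1]

In this note, I show that the Bellman equation has a simple solution. The value function is a discounted sum, over the numbers of failures with high and with low effort, of the positive part of one linear function. The formula contains no switching dates, and one more failure merely shifts a summation index. Verifying it takes one short calculation for each effort level. No plans need to be compared, and behavior after a success needs no separate optimality argument.

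The linear function in the formula is due to Deimen and Wirtz: up to a constant factor, it is the payoff difference between their pivotal plans. What is added here is the series and its verification. None of their results is used in the proof.

The method has precedents for independent arms. Whittle (1980) proves the index theorem of Gittins (1979) by proposing a value function and verifying it. Mandelbaum (1986) represents plans as paths in the lattice of pull counts, and El Karoui and Karatzas (1993) combine the two approaches. These theorems assume independence and are not invoked here.

For dependent arms, Feldman (1962), Kelley (1974), and Keener (1985) solve problems with two states, where beliefs are one-dimensional. Camargo (2007) and Klein and Rady (2011) obtain cutoff strategies in other correlated settings. Berry (1972) studies the advantage of one arm over the other through a recursion in its positive and negative parts, and I arrived at the series by iterating a recursion of that kind. The two remaining devices, unnormalized beliefs and a telescoping sum, are standard in dynamic programming.

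Section 2 recalls the model, and Section 3 motivates the formula. Section 4 states the results, and Section 5 concludes. The Appendix contains the complete proofs.

[^1]: Numbering and comparisons refer to the 2020 discussion paper, in which the main theorem is Proposition 1. I have not seen the full text of the 2022 journal version. I know of no proof by other authors.

## 2 Model

In each period $t=0,1,\dots$, a student chooses effort $e_t\in\{H,L\}$ and then observes a success $S$, worth $1$, or a failure $F$, worth $0$. High effort costs $c$ and low effort is free. Her discount factor is $\delta$.

The state is fixed and unknown. In state $\alpha$, either effort level succeeds with probability $1-\varepsilon$. In state $\beta$, neither succeeds. In state $\omega$, high effort succeeds with probability $1-\varepsilon$ and low effort fails. Given the state and current effort, the result is independent of the past. Throughout,
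$$\delta,\varepsilon\in(0,1),\qquad 0<c<1-\varepsilon .$$
Two constants shorten the formulas:
$$g:=1-\varepsilon-c>0,\qquad k:=\frac{1-\delta\varepsilon}{1-\delta}=1+\frac{\delta(1-\varepsilon)}{1-\delta}.$$

A belief is a probability vector $\boldsymbol p=(p_\alpha,p_\beta,p_\omega)$. Table 1 records Bayes' rule without dividing by the probability of the outcome.

| Outcome | Probability of the outcome $\times$ posterior belief |
|---|---|
| $SH$ | $(1-\varepsilon)\,(p_\alpha,\,0,\,p_\omega)$ |
| $FH$ | $(\varepsilon p_\alpha,\,p_\beta,\,\varepsilon p_\omega)$ |
| $SL$ | $(1-\varepsilon)\,(p_\alpha,\,0,\,0)$ |
| $FL$ | $(\varepsilon p_\alpha,\,p_\beta,\,p_\omega)$ |

Table 1: Unnormalized posteriors.

A *plan* $\boldsymbol\pi$ chooses effort after every history, possibly at random. A *policy* chooses effort as a function of the current belief $\boldsymbol p^t$, and it is optimal if it maximizes the expected discounted payoff from every initial belief. As in Deimen and Wirtz, policies resolve indifference in favor of $H$.

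At belief $\boldsymbol p$, low effort has expected current payoff $(1-\varepsilon)p_\alpha$. High effort adds
$$r(\boldsymbol p):=gp_\omega-cp_\alpha-cp_\beta .$$
Since $\mathbb E[p^t_\alpha]=p_\alpha$ under every plan, the expected discounted payoff is $\frac{1-\varepsilon}{1-\delta}p_\alpha+U(\boldsymbol\pi,\boldsymbol p)$, where
$$U(\boldsymbol\pi,\boldsymbol p):=\mathbb E\sum_{t\ge0}\delta^t\,\mathbf 1\{e_t=H\}\,r(\boldsymbol p^t).$$
The student therefore maximizes the *net payoff* $U$.

## 3 Illustrative example

Two special cases suggest the form of the value function. They are not needed for the proof. Write $x^+=\max\{x,0\}$.

**The case $p_\alpha=0$.** Suppose the student tries high effort up to $n$ times, works forever after a success, and otherwise gives up. The attempt that follows $i$ failures adds $\delta^i(kg\varepsilon^ip_\omega-cp_\beta)$ to her net payoff. The bracket decreases in $i$, so the best $n\le\infty$ yields
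$$\sum_{i\ge0}\delta^i\,(kg\varepsilon^ip_\omega-cp_\beta)^+ .$$

**The case $p_\beta=0$.** Suppose she tries low effort $n$ times, works forever if all attempts fail, and otherwise never works. Her net payoff is $\sum_{j\ge n}\delta^j(gp_\omega-kc\varepsilon^jp_\alpha)$. The bracket increases in $j$, so the best $n\le\infty$ yields
$$\sum_{j\ge0}\delta^j\,(gp_\omega-kc\varepsilon^jp_\alpha)^+ .$$

In both cases, taking positive parts replaces the choice of a switching date. The general formula sums over both kinds of failure.

## 4 Infinite horizon

### 4.1 Optimal policy

For any $\boldsymbol p\in\mathbb R^3_+$, define
$$D(\boldsymbol p):=kg\,p_\omega-k^2c\,p_\alpha-c\,p_\beta$$
and
$$W(\boldsymbol p):=(1-\delta)\sum_{i,j\ge0}\delta^{i+j}\,D\big(\varepsilon^{i+j}p_\alpha,\;p_\beta,\;\varepsilon^ip_\omega\big)^+ . \tag{1}$$
The argument of $D$ in (1) is the unnormalized posterior after $i$ failures with high effort and $j$ with low effort. To interpret the series, note that $(1-\delta)D$ is the gain from trying $H$ before $L$ rather than $L$ before $H$, when a successful effort level is kept forever. Thus $W$ adds up the gains from all profitable reorderings.

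The function $W$ is bounded on beliefs, satisfies $W(\lambda\boldsymbol p)=\lambda W(\boldsymbol p)$ for $\lambda\ge0$, and vanishes at $(1,0,0)$. By homogeneity, the expectation of $W$ at next period's belief is the sum of its values at the two relevant vectors in Table 1. Subtracting the current net payoff and this discounted expectation from $W(\boldsymbol p)$ gives the *loss* of each effort level:
$$
\begin{aligned}
R_L(\boldsymbol p)&:=W(\boldsymbol p)-\delta W(\varepsilon p_\alpha,p_\beta,p_\omega),\\
R_H(\boldsymbol p)&:=W(\boldsymbol p)-\delta W(\varepsilon p_\alpha,p_\beta,\varepsilon p_\omega)-\delta(1-\varepsilon)W(p_\alpha,0,p_\omega)-r(\boldsymbol p).
\end{aligned}
$$
The Bellman equation reads $\min\{R_L,R_H\}=0$.

**Lemma 1** *At every belief $\boldsymbol p$, both losses are nonnegative. Moreover, $R_L(\boldsymbol p)=0$ if and only if $D(\boldsymbol p)\le0$, and $R_H(\boldsymbol p)=0$ if and only if $D(\boldsymbol p)\ge0$.*

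The reason is that shifting an index in (1) cancels all but one row or column of the double series. Each loss then becomes a single series of nonnegative terms, all of which vanish if the first one does.

The net payoff of any plan equals $W$ minus its expected discounted losses. The student should therefore follow the sign of $D$. This gives the theorem of Deimen and Wirtz, together with the value of the problem.

**Proposition 1** *Let*
$$\overline p_\omega(p_\alpha):=\frac{c}{1-\delta\varepsilon-\delta c}\left[\frac{1-\delta}{1-\varepsilon}+p_\alpha\,\frac{\delta(2-\delta-\delta\varepsilon)}{1-\delta}\right].$$
*From any initial belief, a plan is optimal if and only if, with probability one, it chooses $H$ whenever the current belief satisfies $p_\omega>\overline p_\omega(p_\alpha)$ and $L$ whenever it satisfies $p_\omega<\overline p_\omega(p_\alpha)$. With indifference resolved in favor of $H$, the unique optimal policy is therefore*
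$$e^*(\boldsymbol p)=\begin{cases}H&\text{if }p_\omega\ge\overline p_\omega(p_\alpha),\\ L&\text{otherwise.}\end{cases}$$
*The maximal expected payoff from belief $\boldsymbol p$ is $\frac{1-\varepsilon}{1-\delta}p_\alpha+W(\boldsymbol p)$.*

### 4.2 Perseverance and procrastination

That the student keeps a successful effort level is the first part of the original proof. Here it is a consequence of the theorem.

**Corollary 1** *Under $e^*$, the student never changes her effort after a success. Starting from $\boldsymbol p$, after $i$ failures with high effort, $j$ failures with low effort, and no success, she chooses $H$ if and only if*
$$gp_\omega\;\ge\;c\left(k\varepsilon^j\,p_\alpha+\frac{p_\beta}{k\varepsilon^i}\right). \tag{2}$$

Condition (2) separates the two reasons not to work. The first term on the right reflects the hope that effort is unnecessary. It shrinks with each failure under low effort, which can end procrastination. The second reflects the fear that effort is futile. It grows with each failure under high effort, which limits perseverance.

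## 5 Conclusion

Repeated switching does not prevent an explicit solution of the student's problem. Indexed by the two failure counts, the value function is a single series, and the cutoff of Deimen and Wirtz follows from checking it. The calculation uses their assumptions that bad luck is equally likely in states $\alpha$ and $\omega$ and that there is no good luck. I make no claim for other forms of noise.

## A Appendix

**Proof of Lemma 1.** Fix $\boldsymbol p$ and put
$$b:=cp_\beta\ge0,\qquad u_j:=gp_\omega-kc\,\varepsilon^jp_\alpha .$$
Then $u_j\ge u_0$ for all $j$, $D(\boldsymbol p)=ku_0-b$, and
$$W(\boldsymbol p)=(1-\delta)\sum_{i,j\ge0}\delta^{i+j}\,(k\varepsilon^iu_j-b)^+ .$$
All series below converge absolutely because the $u_j$ are bounded.

*Low effort.* The series for $\delta W(\varepsilon p_\alpha,p_\beta,p_\omega)$ consists of the terms of $W(\boldsymbol p)$ with $j\ge1$. Hence
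$$R_L(\boldsymbol p)=(1-\delta)\sum_{i\ge0}\delta^i\,(k\varepsilon^iu_0-b)^+\;\ge\;0 .$$
If $ku_0>b$, the first term is positive. If $ku_0\le b$, then $k\varepsilon^iu_0\le\varepsilon^ib\le b$, and every term vanishes.

*High effort.* The series for $\delta W(\varepsilon p_\alpha,p_\beta,\varepsilon p_\omega)$ consists of the terms of $W(\boldsymbol p)$ with $i\ge1$. This gives the first identity below. The other two follow from $(1-\delta)k\sum_{n\ge0}(\delta\varepsilon)^n=1$ and $\delta(1-\varepsilon)=(1-\delta)(k-1)$:
$$
\begin{aligned}
W(\boldsymbol p)-\delta W(\varepsilon p_\alpha,p_\beta,\varepsilon p_\omega)&=(1-\delta)\sum_{j\ge0}\delta^j\,(ku_j-b)^+,\\
\delta(1-\varepsilon)\,W(p_\alpha,0,p_\omega)&=(1-\delta)\sum_{j\ge0}\delta^j\,(k-1)\,u_j^+,\\
r(\boldsymbol p)&=(1-\delta)\sum_{j\ge0}\delta^j\,(u_j-b).
\end{aligned}
$$
Subtracting the last two lines from the first yields $R_H(\boldsymbol p)=(1-\delta)\sum_{j\ge0}\delta^j\varphi(u_j)$, where
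$$\varphi(u):=(ku-b)^+-(k-1)u^+-(u-b)=\begin{cases}(b-ku)^+&\text{if }u\ge0,\\ b-u&\text{if }u<0.\end{cases}$$
Thus $\varphi(u)\ge0$, with equality exactly when $ku\ge b$. Since $u_j\ge u_0$, it follows that $R_H(\boldsymbol p)\ge0$, with equality exactly when $ku_0\ge b$. □

**Proof of Proposition 1.** Under any plan, the definition of the losses gives
$$\mathbb E\big[\mathbf 1\{e_t=H\}\,r(\boldsymbol p^t)\big]=\mathbb E\big[W(\boldsymbol p^t)-\delta W(\boldsymbol p^{t+1})-R_{e_t}(\boldsymbol p^t)\big].$$
Multiply by $\delta^t$ and sum over $t$. As $W$ is bounded, the sum telescopes to
$$U(\boldsymbol\pi,\boldsymbol p)=W(\boldsymbol p)-\mathbb E\sum_{t\ge0}\delta^tR_{e_t}(\boldsymbol p^t).$$
By Lemma 1, $U(\boldsymbol\pi,\boldsymbol p)\le W(\boldsymbol p)$. Equality holds exactly for the plans that, with probability one, choose $H$ whenever $D(\boldsymbol p^t)>0$ and $L$ whenever $D(\boldsymbol p^t)<0$. Such plans exist, so they are the optimal plans and $W$ is the maximal net payoff.

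It remains to express the sign of $D$ through the cutoff. The definitions of $g$ and $k$ give
$$kg+c=\frac{(1-\varepsilon)(1-\delta\varepsilon-\delta c)}{1-\delta}>0,\qquad k^2-1=\frac{\delta(1-\varepsilon)(2-\delta-\delta\varepsilon)}{(1-\delta)^2}.$$
Substituting $p_\beta=1-p_\alpha-p_\omega$ therefore yields
$$D(\boldsymbol p)=(kg+c)\,p_\omega-c\big[1+(k^2-1)p_\alpha\big]=(kg+c)\big[p_\omega-\overline p_\omega(p_\alpha)\big].\qquad\square$$

**Proof of Corollary 1.** After $SL$, the belief stays at $(1,0,0)$, where $D<0$. Suppose instead that $e^*$ chooses $H$ at a belief $\boldsymbol q$ and a success follows. The posterior is proportional to $(q_\alpha,0,q_\omega)$, and $D(q_\alpha,0,q_\omega)\ge D(\boldsymbol q)\ge0$. So $H$ is chosen again, and by Table 1 its outcomes leave this posterior unchanged. Finally, (2) is the inequality $D(\varepsilon^{i+j}p_\alpha,p_\beta,\varepsilon^ip_\omega)\ge0$ divided by $k\varepsilon^i$. □
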